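\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{\sf Finite length and last-iterate rates\\ for the proximal-proximal gradient algorithm}
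\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the proximal-proximal gradient algorithm for minimizing $h(z)+P(\M z-b)$, where $h$ is smooth and convex, $P$ is proper, closed and convex, and $\M$ is a nonzero linear map. Pong proved that its iterates converge. We show that if $\M$ is surjective, then the trajectory has finite length, and the objective error and optimality residual of the $N$th iterate are $o(1/N)$. No strong convexity, error bound or averaging is needed. The same holds for every $\M$ if $P$ is polyhedral. Conversely, for every $\M$ that is not surjective, there is a single problem on which the trajectory has infinite length, and the general rate $o(1/\sqrt N)$, which we also prove, cannot be improved by any prescribed factor tending to zero. The results cover all stepsizes in Pong's theorem, and the upper bounds come from corresponding results for the proximal alternating minimization algorithm.
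\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
 v_{\rm opt}:=\min_z\ F(z):=h(z)+P(\M z-b).
\end{equation}
Here $\Z$ and $\Y$ are finite dimensional Hilbert spaces, $\M:\Z\to\Y$ is linear and nonzero, and $b\in\Y$. The function $h$ is convex with an $L$-Lipschitz gradient, $L>0$, and $P$ is proper, closed and convex. We assume that the optimality conditions
\begin{equation}\label{kkt0}
 \nabla h(\bar z)+\M^*\bar y=0,\qquad \bar y\in\partial P(\M\bar z-b)
\end{equation}
have a solution. This is so under the assumptions of \cite{Pong}, namely that \eqref{prob} is solvable and that ${\rm Range}(\M)-b$ meets the relative interior of ${\rm dom}\,P$.

Total variation regularization and the fused lasso are typical instances. In such models the proximal mapping of $P$ is cheap, while that of $P(\M\cdot-b)$ need not be. Pong's proximal-proximal gradient (PPG) algorithm \cite{Pong} needs only the former. With parameters $\beta,\gamma,\tau>0$, it reads
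\begin{equation}\label{ppg}
\left\{
\begin{aligned}
 y^{t+1}&=\prox_{\tau^{-1}P^*}\Big(y^t+\tau^{-1}\big[\M(z^t-\beta\nabla h(z^t)-\beta\M^*y^t)-b\big]\Big),\\
 z^{t+1}&=z^t-\gamma\beta\big(\nabla h(z^t)+\M^*y^{t+1}\big).
\end{aligned}\right.
\end{equation}
The main theorem of \cite{Pong} (Theorem~1 there, specialized in Theorem~3) states that $\{(y^t,z^t)\}$ converges to a solution of \eqref{kkt0} if
\begin{equation}\label{pongrange}
 \beta L<2,\qquad \gamma<1+\min\Big\{\frac12,\frac1{\beta L}-\frac12\Big\},\qquad \tau\ge\beta\|\M\|^2.
\end{equation}
It is accompanied by $O(1/\sqrt N)$ bounds for averages of the dual iterates.

Most of what is known beyond this concerns $\gamma=1$. In that case \eqref{ppg} is the method of \cite{LV,CHZ,DST}, also called PDFP$^2$O or PAPC. Li and Yan \cite{LiYan} proved its convergence for $\beta L<2$ and $\tau>\frac34\beta\|\M\|^2$. Dai and Yan \cite{DaiYan} recently obtained an $O(1/N)$ gap bound on this whole range, again for averages. For the iterates themselves, the theory of averaged operators gives residuals of order $o(1/\sqrt N)$ \cite{Yan}, the usual order for primal-dual splitting \cite{Davis,DY1}. Faster rates are available under strong convexity \cite{LiYan}, or for modified methods with momentum \cite{CSR}.

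Much more is known about the proximal gradient algorithm, which is the case $\M=\I$, $b=0$, $\gamma=1$, $\tau=\beta$. Its objective error and its steps are $o(1/N)$ \cite{DY1}, and for $\beta L\le1$ its trajectory has finite length \cite{BD}. Both proofs use the descent of $F$. This is unavailable for \eqref{ppg}, where $F(z^t)$ need not even be finite.

In this paper, we determine exactly for which $\M$ the PPG algorithm has these stronger properties. We prove the following for a range of parameters that contains \eqref{pongrange}.
\begin{enumerate}[(a)]
\item For every $\M$, the objective error and the optimality residual of the $N$th iterate are $o(1/\sqrt N)$.
\item If $\M$ is surjective, they are $o(1/N)$, and
\[
 \sum_{t\ge0}\|(y^{t+1},z^{t+1})-(y^t,z^t)\|\le C\|(y^0,z^0)-(\bar y,\bar z)\|,
\]
where $C$ depends only on $\M,L,\beta,\gamma,\tau$. Finite length and the rate $o(1/N)$ also hold for every $\M$ if $P$ is polyhedral or has a Lipschitz gradient.
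\item If $\M$ is not surjective, there is a Lipschitz continuous $P$ for which the length is infinite, and the rate in (a) is best possible.
\end{enumerate}
Statements (b) and (c) are the main contribution. To our knowledge they are new even for $\gamma=1$ and $\beta=1/L$.

We fix notation in Section~\ref{sec:not} and explain the role of surjectivity in Section~\ref{sec:mot}. Section~\ref{sec:ama} proves the upper bounds for the proximal alternating minimization algorithm. Section~\ref{sec:ppg} applies them to \eqref{ppg}, proves the lower bounds, and compares the results with the closest earlier work. Section~\ref{sec:end} concludes.

\subsection{Notations}\label{sec:not}

We write $f^*$, $\partial f$ and $\prox_f$ for the conjugate, subdifferential and proximal mapping of $f$, and $a_+=\max\{a,0\}$. For a self-adjoint map $\cS\succeq0$ we put $\|x\|_\cS^2=\ip{x}{\cS x}$. The letter $C$ denotes positive constants that may change from line to line, and $a\lesssim a'$ means $a\le Ca'$. Unless stated otherwise, constants depend only on the linear maps, moduli and stepsizes involved. They do not otherwise depend on the functions or on the starting point.

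A sequence $\{\pi^k\}$ in $\R^d$ is \emph{self-contracted} if $\|\pi^j-\pi^k\|\le\|\pi^i-\pi^k\|$ whenever $i\le j\le k$. We use the following theorem of Daniilidis, David, Durand-Cartagena and Lemenant \cite[Theorem~3.3]{DDDL}; see \cite{BD} for its use with sequences. There is a constant $C_d$, depending only on $d$, such that every bounded self-contracted sequence satisfies
\begin{equation}\label{dddl}
 \sum_k\|\pi^{k+1}-\pi^k\|\le C_d\,{\rm diam}\{\pi^k\}.
\end{equation}

\section{Motivations}\label{sec:mot}

We first describe what a kernel of $\M^*$ makes possible. Suppose that $\M$ is not surjective. Then there are $\sigma>0$, a unit vector $e_0\in\Z$ and orthonormal vectors $e_1,e_2\in\Y$ with
\[
 \M e_0=\sigma e_1,\qquad \M^*e_1=\sigma e_0,\qquad \M^*e_2=0.
\]
Identify $\R e_0$ with $\R$ and the span of $e_1,e_2$ with $\R^2$. Take $h=0$, $b=0$ and $P=\psi^*$, where $\psi$ is proper, closed and convex with domain in this plane. The iteration \eqref{ppg} leaves $\R^2\times\R$ invariant and acts on it by
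\begin{equation}\label{planar}
 y^{t+1}=\prox_{\tau^{-1}\psi}\Big(y_1^t+\frac\sigma\tau(z^t-\beta\sigma y_1^t),\ y_2^t\Big),\qquad z^{t+1}=z^t-\gamma\beta\sigma y_1^{t+1}.
\end{equation}
Suppose that the proximal step is the projection onto a line $y_1=\omega(y_2-\eta)$, with $\omega>0$ small, and that $y^t$ lies on this line. Write $y^t=(0,\eta)+a_t(\omega,1)/\sqrt{1+\omega^2}$ and $\mu=\sigma\omega/\sqrt{1+\omega^2}$. Then
\begin{equation}\label{linrec}
 a_{t+1}=a_t+\frac\mu\tau(z^t-\beta\mu a_t),\qquad z^{t+1}=z^t-\gamma\beta\mu a_{t+1}.
\end{equation}
With $\zeta_t=\sqrt{\gamma\beta\tau}\,a_t+{\rm i}z^t\in\mathbb C$ and $\nu=\mu\sqrt{\gamma\beta/\tau}$, this gives $|\zeta_{t+1}-(1-{\rm i}\nu)\zeta_t|\lesssim\nu^2|\zeta_t|$. Hence, for small $\nu$,
\begin{equation}\label{rot}
 \zeta_{t+1}=\zeta_t\exp\big(-{\rm i}\nu+O(\nu^2)\big).
\end{equation}
So the iterates can take about $\nu^{-2}$ steps of size about $\nu$ while circling the solution. In Section~\ref{sec:ppg} we put infinitely many such phases into one problem.

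This rotation uses a direction of $y$ that $\M^*$ almost annihilates. In the next section we construct a nonincreasing residual whose decrease controls $\|\M^*(y^{t+1}-y^t)\|^2$. When $\M$ is surjective, it therefore controls the whole increment of $y$. This will be enough to let the Lagrangian take the place of $F$ in a descent argument.

\section{The proximal alternating minimization algorithm}\label{sec:ama}

Following \cite{Pong}, we work with the more general problem
\begin{equation}\label{gen}
 \min_{x,y}\ f(x)+g(y)\quad{\rm s.t.}\quad\A x+\B y=c,
\end{equation}
where $\A:\X\to\Z$ and $\B:\Y\to\Z$ are linear maps between finite dimensional Hilbert spaces, and $f,g$ are proper, closed and convex. We are given $\Sigma_f\succ0$ and $\Sigma_g\succeq0$ such that
\[
 f_0:=f-\tfrac12\|\cdot\|^2_{\Sigma_f}\quad{\rm and}\quad g_0:=g-\tfrac12\|\cdot\|^2_{\Sigma_g}
\]
are convex. In \cite{Pong} this is expressed as monotonicity of $\partial f-\Sigma_f$ and $\partial g-\Sigma_g$. The two forms are equivalent, since a proper closed function is convex if and only if its subdifferential is monotone \cite[Theorem~12.17]{RW}. Pong's proximal version of Tseng's alternating minimization algorithm (AMA) \cite{Tseng} is as follows.

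\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Proximal AMA for \eqref{gen}.} Choose $(y^0,z^0)$, $\beta,\gamma>0$ and a self-adjoint map $\T$. For $t\ge0$, set
\[
\left\{
\begin{aligned}
 x^{t+1}&=\argmin_x\big\{f(x)-\ip{z^t}{\A x}\big\},\\
 y^{t+1}&=\argmin_y\Big\{g(y)-\ip{z^t}{\B y}+\tfrac\beta2\|\A x^{t+1}+\B y-c\|^2+\tfrac12\ip{y-y^t}{\T(y-y^t)}\Big\},\\
 z^{t+1}&=z^t-\gamma\beta(\A x^{t+1}+\B y^{t+1}-c).
\end{aligned}\right.
\]}}
\end{center}

We write $w^t=(x^t,y^t,z^t)$ and make two assumptions.
\begin{enumerate}[{\bf {A}1.}]
\item There is a point $\bar w=(\bar x,\bar y,\bar z)$ with
\begin{equation}\label{kkt}
 \A^*\bar z\in\partial f(\bar x),\qquad\B^*\bar z\in\partial g(\bar y),\qquad\A\bar x+\B\bar y=c.
\end{equation}
\item We have $0<\gamma<2$ and
\[
 2\Sigma_f\succ\kappa(\gamma)\beta\A^*\A,\qquad \T+\tfrac12\Sigma_g+\tfrac{2-\gamma}4\beta\B^*\B\succ0,\qquad{\rm where}\quad
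 \kappa(\gamma):=\gamma+\frac{\gamma(3\gamma-5)_+^2}{(2-\gamma)(6-\gamma)}.
\]
\end{enumerate}
Theorem~1 of \cite{Pong} assumes {\bf A1}, $\T\succeq0$, $\Sigma_g+\T+\beta\B^*\B\succ0$, and, for some $\mu>0$, that $2\Sigma_f\succ(\beta+\mu)\A^*\A$ and $\gamma<1+\min\{\beta,\mu\}/(2\beta)$. These conditions give $\gamma<3/2$ and $\kappa(\gamma)\beta=\gamma\beta<\beta+\mu$, so they imply {\bf A2}.

Our first theorem gives a stability bound and a rate for the last iterate.

\begin{theorem}\label{thm:slow}
Suppose that {\bf A1} and {\bf A2} hold. Let $\bar w$ be any solution of \eqref{kkt} and put $d_0=\|(y^0,z^0)-(\bar y,\bar z)\|$. Then $\{w^t\}$ is well defined and converges to a solution of \eqref{kkt}. Moreover, $\sup_{t\ge1}\|w^t-\bar w\|\le Cd_0$, and for $N\ge2$,
\begin{equation}\label{slow}
 \|w^N-w^{N-1}\|\le\frac{Cd_0}{\sqrt N},\qquad \|w^N-w^{N-1}\|=o(1/\sqrt N).
\end{equation}
The step controls the optimality residual and the objective error:
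\begin{align}
 \dist(\A^*z^N,\partial f(x^N))+\dist(\B^*z^N,\partial g(y^N))+\|\A x^N+\B y^N-c\|&\le C\|w^N-w^{N-1}\|,\label{res}\\
 |f(x^N)+g(y^N)-f(\bar x)-g(\bar y)|&\le C(d_0+\|\bar z\|)\|w^N-w^{N-1}\|.\label{obj}
\end{align}
Here $C$ depends only on $\A,\B,\Sigma_f,\Sigma_g,\T,\beta,\gamma$.
\end{theorem}

We prepare the proof with a normalization. Dividing $f,g,\Sigma_f,\Sigma_g,\T$ and the multipliers by $\beta$, we may assume $\beta=1$. Replacing $f$ by $f(\bar x+\cdot)-f(\bar x)-\ip{\bar z}{\A\,\cdot}$, $g$ by its analogue, and $c$ by $0$ translates the iterates by $-\bar w$. Thus we may also assume
\[
 \bar w=0,\qquad c=0,\qquad f_0\ge f_0(0)=0,\qquad g_0\ge g_0(0)=0.
\]
All proofs in this section use this normalization. Put
\[
 \cF=\Sigma_f-\tfrac\gamma2\A^*\A\succ0,\qquad \cG=\Sigma_g+\tfrac{2-\gamma}2\B^*\B\succeq0,\qquad \cS=\T+\tfrac12\cG\succ0,\qquad\rho=(1-\gamma)_+.
\]
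Both subproblems are strongly convex, because $\Sigma_f\succ0$ and $\Sigma_g+\T+\B^*\B\succeq\cS$. Hence the map $(y^t,z^t)\mapsto w^{t+1}$ is well defined and $C$-Lipschitz, and it sends $0$ to $0$. In particular, $\|w^t\|\lesssim d_0$ for $t=1,2,3$. With $s^t=\A x^t+\B y^t$, the iteration for $t\ge1$ is
\begin{equation}\label{incl}
\begin{aligned}
 u^t&:=\A^*z^{t-1}-\Sigma_fx^t\in\partial f_0(x^t),\\
 v^t&:=\B^*(z^{t-1}-s^t)-\T(y^t-y^{t-1})-\Sigma_gy^t\in\partial g_0(y^t),\\
 z^t&=z^{t-1}-\gamma s^t.
\end{aligned}
\end{equation}
We denote increments by capitals: $X_t=x^t-x^{t-1}$, and likewise $Y_t,Z_t,U_t,V_t$ and $W_t=(X_t,Y_t,Z_t)$. The following lemma provides the nonincreasing residual.

\begin{lemma}\label{lem:R}
There is a nonnegative nonincreasing sequence $\{R_t\}_{t\ge3}$ with $R_3\lesssim d_0^2$ such that, with $D_t=R_t-R_{t+1}$,
\begin{align}
 \|W_t\|^2&\lesssim R_t,\label{R1}\\
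 \|X_{t+1}\|^2+\|Y_{t+1}\|_\cG^2+\|Y_{t+1}-Y_t\|^2&\lesssim D_t,\label{R2}\\
 R_t&\lesssim\|W_{t+1}\|^2+D_t.\label{R3}
\end{align}
\end{lemma}

\begin{proof}
Let $\hat y^0=y^0$, $\hat y^t=\rho\hat y^{t-1}+(1-\rho)y^t$ and $\hat Y_t=\hat y^t-\hat y^{t-1}$. Note that $\hat y^t=y^t$ if $\gamma\ge1$. We shall construct $\{Q_t\}_{t\ge2}$ with $Q_2\lesssim d_0^2$ and
\begin{equation}\label{Q}
\begin{aligned}
 \|Z_t\|^2+\|\hat Y_t\|^2&\lesssim Q_t,\\
 \|X_{t+1}\|^2+\|Y_{t+1}\|_\cG^2+\|\hat Y_{t+1}-\hat Y_t\|^2&\lesssim Q_t-Q_{t+1},\\
 Q_{t+1}&\lesssim\|W_{t+1}\|^2+(Q_t-Q_{t+1}).
\end{aligned}
\end{equation}
Then $R_t=Q_{t-1}+Q_t$ has the required properties, because $D_t=Q_{t-1}-Q_{t+1}$, $R_t\le2Q_{t+1}+2D_t$ and $(1-\rho)Y_t=\hat Y_t-\rho\hat Y_{t-1}$.

Fix $t\ge2$. We drop the index $t$ from increments and mark the index $t+1$ by a prime. Put
\[
 p=\A X,\quad q=\B Y,\quad p'=\A X',\quad q'=\B Y',\quad m=\tfrac12(\hat Y+\hat Y'),\quad d=\hat Y'-\hat Y.
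\]
By \eqref{incl}, $Z'=Z-\gamma(p'+q')$.

\medskip\noindent\emph{Case 1: $0<\gamma\le1$.}
For $j\ge1$ let $\hat v^j=\B^*z^j-\T\hat Y_j-\Sigma_g\hat y^j$. By \eqref{incl}, $\hat v^j=\rho\hat v^{j-1}+\gamma v^j$ for $j\ge2$. Consider the affine minorants of $g_0$ given by
\[
 l_j=g_0(y^j)+\ip{v^j}{\cdot-y^j},\qquad \hat l_1=l_1,\qquad\hat l_j=\rho\hat l_{j-1}+\gamma l_j,
\]
and put $E_j=g_0(y^j)-\hat l_j(y^j)\ge0$. The gradient of $\hat l_j$ is $\hat v^j-\eta_j$, where $\eta_1=\hat v^1-v^1$ and $\eta_{j+1}=\rho\eta_j$. Hence the affine function $\hat l_{t+1}-\hat l_t=\gamma(l_{t+1}-\hat l_t)$ has gradient $\hat V'+\gamma\eta_t$, where $\hat V'=\hat v^{t+1}-\hat v^t$. Its value at $y^t$ is at most $\gamma E_t$. Its value at $y^{t+1}$ is $\gamma E^+$, where $E^+=g_0(y^{t+1})-\hat l_t(y^{t+1})\ge0$. Since $E_{t+1}=\rho E^+$ and $(1+\gamma)\rho\le1$, we obtain
\begin{equation}\label{c1a}
 \ip{Y'}{\hat V'+\gamma\eta_t}\ge\gamma(1+\gamma)E_{t+1}-\gamma E_t.
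\end{equation}

Let $k=\frac{2-\gamma}{2\gamma}$ and $\cH=\Sigma_g+\frac\gamma2\B^*\B$. Then $Y'=m+kd$, and
\begin{gather*}
 U'=\A^*(Z-\tfrac\gamma2p')-\cF X',\qquad \hat V'=\B^*(Z'+\tfrac\gamma2q')-\cH m-\cS d,\\
 \ip{p'}{Z-\tfrac\gamma2p'}+\ip{q'}{Z'+\tfrac\gamma2q'}=\tfrac1{2\gamma}(\|Z\|^2-\|Z'\|^2).
\end{gather*}
It follows that
\begin{equation}\label{c1b}
\begin{aligned}
 \ip{X'}{U'}+\ip{Y'}{\hat V'}={}&\tfrac1{2\gamma}(\|Z\|^2-\|Z'\|^2)+\tfrac12\big(\|\hat Y\|^2_{\cS+k\cH}-\|\hat Y'\|^2_{\cS+k\cH}\big)\\
 &-\|X'\|_\cF^2-\|m\|_\cH^2-k\|d\|_\cS^2.
\end{aligned}
\end{equation}
Also $\gamma Y'=\gamma\hat Y+d$, so
\begin{equation}\label{c1c}
 \gamma\ip{Y'}{\eta_t}=\ip{\hat Y}{\eta_t}-\ip{\hat Y'}{\eta_{t+1}}+(1+\rho)\ip d{\eta_t}.
\end{equation}
For a constant $K$, define
\[
 Q_t=\tfrac1{2\gamma}\|Z\|^2+\tfrac12\|\hat Y\|^2_{\cS+k\cH}+\gamma E_t+\ip{\hat Y}{\eta_t}+K\|\eta_t\|^2.
\]
Relations \eqref{c1a}--\eqref{c1c} and $\ip{X'}{U'}\ge0$ give
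\[
 Q_t-Q_{t+1}\ge\|X'\|_\cF^2+\|m\|_\cH^2+k\|d\|_\cS^2+\gamma^2E_{t+1}-(1+\rho)\ip d{\eta_t}+K(1-\rho^2)\|\eta_t\|^2.
\]
Since $\cS\succ0$, a sufficiently large $K$ yields the first line of \eqref{Q} and
\[
 \|X'\|^2+\|m\|_\cH^2+\|d\|^2+E_{t+1}+\|\eta_t\|^2\lesssim Q_t-Q_{t+1}.
\]
The other two lines follow from this, $\cG\preceq C\cH$, $Y'=m+kd$ and $\hat Y'=Y'-(\rho/\gamma)d$. Finally, $E_2\le\ip{Y_2}{V_2}$, so $Q_2\lesssim d_0^2$.

\medskip\noindent\emph{Case 2: $1<\gamma<2$.}
For all $\lambda_1,\lambda_2\in[0,1]$ we have
\begin{equation}\label{cyc}
 \ip XU+\ip{X'}{U'}+\lambda_1\ip X{U'}+\lambda_2\ip{X'}U\ge0.
\end{equation}
It suffices to check the corners of the square. At $(0,0)$ and $(1,1)$ the inequality follows from monotonicity of $\partial f_0$. At $(1,0)$ and $(0,1)$ it is cyclic monotonicity for the two orientations of the cycle $x^{t-1},x^t,x^{t+1}$. The same inequality holds for $Y,V$. Set
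\[
 r=\gamma-1,\quad\theta=\min\{r,\tfrac12\},\quad e=\tfrac14(3r-2)_+,\quad k=r-e,\quad\lambda=\tfrac12(1+r\theta),\quad\alpha=\tfrac14(k-\theta-e).
\]
Checking the ranges $r\le\frac12$, $\frac12\le r\le\frac23$ and $r\ge\frac23$ shows that $0<\theta+e\le k\le\lambda$. In particular, $\alpha\ge0$. Apply \eqref{cyc} to $X,U$ with weights $k/\lambda$ and $(\theta+e)/\lambda$, and to $Y,V$ with weights $2\theta$ and $0$. This gives
\begin{equation}\label{c2a}
\begin{aligned}
 &\lambda\big(\ip{X'}{U'}-\ip XU\big)+\tfrac\gamma2\big(\ip{Y'}{V'}-\ip YV\big)\\
 &\qquad\le\ip{2\lambda X'+kX}{U'}+(\theta+e)\ip{X'}U+\gamma\ip{Y'+\theta Y}{V'}.
\end{aligned}
\end{equation}
From \eqref{incl},
\begin{equation}\label{c2b}
 U=\A^*(Z+\tfrac\gamma2p+\gamma q)-\cF X,\quad U'=\A^*(Z-\tfrac\gamma2p')-\cF X',\quad V'=\B^*(Z-p'-\tfrac\gamma2q')-\cS d-\cG m.
\end{equation}
Thus the right side of \eqref{c2a} is $J_0-J_1-J_2$, where
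\begin{align*}
 J_0&=\ip{2\lambda p'+kp}{Z-\tfrac\gamma2p'}+(\theta+e)\ip{p'}{Z+\tfrac\gamma2p+\gamma q}+\gamma\ip{q'+\theta q}{Z-p'-\tfrac\gamma2q'},\\
 J_1&=2\lambda\|X'\|_\cF^2+(r+\theta)\ip X{\cF X'}\ge(1-r)(1-\theta)\|X'\|_\cF^2+\tfrac{r+\theta}2\big(\|X'\|_\cF^2-\|X\|_\cF^2\big),\\
 J_2&=\gamma\ip{Y'+\theta Y}{\cS d+\cG m}=\gamma(1+\theta)\|m\|_\cG^2+\tfrac{\gamma(1-\theta)}2\|d\|_\cS^2+\|Y'\|_\cH^2-\|Y\|_\cH^2,
\end{align*}
and now $\cH=\frac{\gamma(1+\theta)}2\cS+\frac{\gamma(1-\theta)}4\cG\succ0$.

To treat $J_0$, let $\Phi_t=\frac{1+\theta}2\|Z\|^2+\ip Z{kp+\gamma\theta q}$ and substitute $Z'=Z-\gamma(p'+q')$ in $\Phi_{t+1}$. Because $2\lambda+\theta+e=\gamma(1+\theta)-k$, the terms containing $Z$ cancel in $J_0-\Phi_t+\Phi_{t+1}$. What remains is
\[
 J_0-\Phi_t+\Phi_{t+1}=-2\gamma\alpha\ip{p'}{p+p'}-\tfrac{\gamma^2\theta}2\ip{q'}{q+q'}+\gamma e\ip{p'}{q+q'}.
\]
Put $\Psi_t=\Phi_t+\gamma\alpha\|p\|^2+\frac{\gamma^2\theta}4\|q\|^2$. Since $q+q'=2\B m$, the last identity becomes
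\[
 J_0=\Psi_t-\Psi_{t+1}-\gamma\alpha\|p+p'\|^2-\gamma^2\theta\|\B m\|^2+2\gamma e\ip{p'}{\B m}.
\]
We therefore define
\[
 Q_t=\Psi_t+\lambda\ip XU+\tfrac\gamma2\ip YV+\tfrac{r+\theta}2\|X\|_\cF^2+\|Y\|_\cH^2,
\]
and \eqref{c2a} yields
\begin{equation}\label{c2c}
 Q_t-Q_{t+1}\ge I_1+I_2-2\gamma e\ip{p'}{\B m}+\tfrac{\gamma(1-\theta)}2\|d\|_\cS^2,
\end{equation}
where $I_1=(1-r)(1-\theta)\|X'\|_\cF^2$ and $I_2=\gamma(1+\theta)\|m\|_\cG^2+\gamma^2\theta\|\B m\|^2$.

If $e=0$, this gives the second line of \eqref{Q}, since $Y'=m+d/2$. If $e>0$, then $\theta=\frac12$, and {\bf A2} says that
\begin{equation}\label{delta}
 \cF\succ\delta\A^*\A,\qquad\delta:=\frac{8\gamma e^2}{(2-\gamma)(6-\gamma)}=\frac{(1+r)(3r-2)^2}{2(1-r)(5-r)}.
\end{equation}
Hence $I_1\ge(1+\epsilon)\frac{4\gamma e^2}{6-\gamma}\|p'\|^2$ for some constant $\epsilon>0$, while $I_2\ge\frac{\gamma(6-\gamma)}4\|\B m\|^2$. The cross term in \eqref{c2c} is then at most $(1+\epsilon)^{-1/2}(I_1+I_2)$ in absolute value, and the second line of \eqref{Q} follows again.

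For the first line, we use $\ip XU+\|X\|_\cF^2=\ip p{Z+\frac\gamma2p+\gamma q}$ and complete a square:
\[
 \Psi_t+k\theta\big(\ip XU+\|X\|_\cF^2\big)=\frac{1+\theta}2\Big\|Z+kp+\frac{\gamma\theta}{1+\theta}q\Big\|^2+\frac{\gamma^2\theta(1-\theta)}{4(1+\theta)}\|q\|^2+\chi\|p\|^2,
\]
where $\chi=\gamma\alpha+\frac12\gamma k\theta-\frac12(1+\theta)k^2$. We have $\lambda\ge k\theta$, $\ip XU\ge0$, $\ip YV\ge0$ and $\cH\succ0$. Hence $\|W_t\|^2\lesssim Q_t$ provided that
\begin{equation}\label{pd}
 \big(\tfrac{r+\theta}2-k\theta\big)\cF+\chi\A^*\A\succ0.
\end{equation}
The coefficient of $\cF$ is positive. Moreover, $\chi=\frac14(r-\theta)(1-r)$ for $r\le\frac23$, and $\chi=\frac1{64}(4-7r^2)$ for $r\ge\frac23$. So $\chi\ge0$ and \eqref{pd} holds when $r\le\frac34$. When $r>\frac34$, the coefficient of $\cF$ is $\frac{3r}8$ and $\delta\ge\frac15(3r-2)$, so that
\[
 \frac{3r}8\delta+\chi\ge\frac{3(3r-2)+4-7r^2}{64}=\frac{(1-r)(7r-2)}{64}>0.
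\]
Thus \eqref{pd} follows from \eqref{delta}.

Finally, by \eqref{c2b}, $Q_{t+1}$ is a fixed quadratic form in $(W_{t+1},d)$. This gives the third line of \eqref{Q}. The bound $Q_2\lesssim d_0^2$ is immediate from the definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Fix $t\ge4$ and let $\tilde y=\frac12(y^t+y^{t-1})$. By \eqref{incl},
\[
 u^t=\A^*(z^{t-1}-\tfrac\gamma2\A x^t)-\cF x^t,\qquad v^t=\B^*(z^{t-1}-\A x^t-\tfrac\gamma2\B y^t)-\cS Y_t-\cG\tilde y.
\]
Put $\Lambda^0_t=\frac1{2\gamma}\|z^t\|^2+\frac12\|y^t\|^2_{\cS+\cG/2}$. Since $0$ minimizes $f_0$ and $g_0$,
\begin{equation}\label{basic}
 0\le\ip{x^t}{u^t}+\ip{y^t}{v^t}=\Lambda^0_{t-1}-\Lambda^0_t+(\gamma-1)\ip{\A x^t}{\B y^t}-\|x^t\|_\cF^2-\|\tilde y\|_\cG^2-\tfrac12\|Y_t\|_\cS^2.
\end{equation}
For either sign of $\gamma-1$, we have
\[
 (\gamma-1)\ip{\A x^t}{\B y^t}\le|\gamma-1|\ip{\A x^t}{s^t}+\rho\|\B y^t\|^2.
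\]
The convex function $\phi(z)=f^*(\A^*z)$ satisfies $0\le\phi(z)\lesssim\|z\|^2$ and $\nabla\phi(z^t)=\A x^{t+1}$. Therefore
\[
 \gamma\ip{\A x^t}{s^t}=-\ip{\A x^t}{Z_t}\le\phi(z^{t-1})-\phi(z^t)+\ip{\A X_{t+1}}{Z_t}.
\]
Next, $\rho<\frac{2-\gamma}2$ and $y^t=\tilde y+\frac12Y_t$. Young's inequality thus gives a constant $\epsilon>0$ with
\[
 (\rho+\epsilon)\|\B y^t\|^2\le\|\tilde y\|_\cG^2+C\|Y_t\|_\cG^2.
\]
Let $\Lambda_t=\Lambda^0_t+\frac{|\gamma-1|}\gamma\phi(z^t)$. Inserting the last three estimates in \eqref{basic}, we get
\[
 \Lambda_{t-1}-\Lambda_t\ge\|x^t\|_\cF^2+\epsilon\|\B y^t\|^2+\tfrac12\|Y_t\|_\cS^2-C\|Y_t\|_\cG^2-C\|X_{t+1}\|\|Z_t\|.
\]
Since $\|Z_t\|^2\lesssim\|x^t\|_\cF^2+\epsilon\|\B y^t\|^2$, Young's inequality and \eqref{R2} give
\[
 \Lambda_{t-1}-\Lambda_t\ge C^{-1}\big(\|Y_t\|^2+\|Z_t\|^2\big)-C(D_{t-1}+D_t).
\]
Now $\Lambda_3\lesssim d_0^2$ and $\sum_tD_t\le R_3\lesssim d_0^2$. Summation therefore bounds both $\sup_t\Lambda_t$ and $\sum_t(\|Y_t\|^2+\|Z_t\|^2)$ by $Cd_0^2$. Using $\|x^{t+1}\|\lesssim\|z^t\|$, \eqref{R2} and \eqref{R3}, we conclude that
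\begin{equation}\label{stab}
 \sup_{t\ge1}\|w^t\|^2+\sum_{t\ge3}R_t\lesssim d_0^2.
\end{equation}
As $R_t$ is nonincreasing, $NR_N\lesssim d_0^2$ and $NR_N\to0$. Hence \eqref{slow} follows from \eqref{R1}.

Estimate \eqref{res} is immediate from \eqref{incl}. Together with the subgradient inequality, it gives
\[
 0\le f(x^N)+g(y^N)\le\ip{z^N}{s^N}+C\|W_N\|\|w^N\|\lesssim d_0\|W_N\|.
\]
Undoing the translation adds $\ip{\bar z}{s^N}$ to the objective error, which proves \eqref{obj}.

By \eqref{slow}, \eqref{res} and closedness of the subdifferentials, any cluster point $w^\diamond$ of the bounded sequence $\{w^t\}$ solves \eqref{kkt}. Apply the stability bound with $w^\diamond$ in place of $\bar w$ to the run started at iteration $j$. It gives $\sup_{t>j}\|w^t-w^\diamond\|\le C\|w^j-w^\diamond\|$, with $C$ independent of $j$. Hence $w^t\to w^\diamond$.
\end{proof}

We now come to the main theorem. Its extra hypothesis is the condition $\Sigma_g+\T+\beta\B^*\B\succ0$ of \cite[Theorem~1]{Pong} with the term $\T$ removed. The algorithm itself may still use any $\T$ allowed by {\bf A2}.

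\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:slow}, suppose that $\Sigma_g+\beta\B^*\B\succ0$. Then, for $N\ge2$,
\[
 \sum_{t\ge2}\|w^t-w^{t-1}\|\le Cd_0,\qquad\|w^N-w^{N-1}\|\le\frac{Cd_0}N,\qquad\|w^N-w^{N-1}\|=o(1/N),
\]
where $C$ depends only on $\A,\B,\Sigma_f,\Sigma_g,\T,\beta,\gamma$. In particular, the left sides of \eqref{res} and \eqref{obj} are $o(1/N)$.
\end{theorem}

\begin{proof}
Write $\xi^t=(x^t,y^t)$. Since $\cG\succ0$, Lemma~\ref{lem:R} gives, for $t\ge3$,
\begin{equation}\label{fast}
 \|W_t\|^2\lesssim R_t,\qquad\|\xi^{t+1}-\xi^t\|^2\lesssim D_t,\qquad R_t\lesssim\|Z_{t+1}\|^2+D_t.
\end{equation}
The extra hypothesis is used only through \eqref{fast}.

\emph{Step 1: comparison with later iterates.}
Let $\ell(\xi,z)=f(x)+g(y)-\ip z{\A x+\B y}$ and $\ell_t=\ell(\xi^t,z^t)$. By \eqref{res}, the convex function $\ell(\cdot,z^t)$ has a subgradient at $\xi^t$ of norm at most $C\sqrt{R_t}$. Hence, for all $j,t\ge3$,
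\begin{equation}\label{lag}
 \ell_j+\ip{z^j-z^t}{s^j}=\ell(\xi^j,z^t)\ge\ell_t-C\sqrt{R_t}\,\|\xi^j-\xi^t\|.
\end{equation}
Taking $(j,t)=(i+1,i)$ gives
\begin{equation}\label{asc}
 \ell_{i+1}-\ell_i\ge\gamma^{-1}\|Z_{i+1}\|^2-C\sqrt{R_iD_i}.
\end{equation}
Now let $3\le j\le t$. As $R_i$ is nonincreasing, $\sqrt{R_t}\,\|\xi^j-\xi^t\|\lesssim\sum_{i=j}^{t-1}\sqrt{R_iD_i}$. So \eqref{lag} and \eqref{asc} give
\[
 \ip{z^j-z^t}{s^j}\ge\sum_{i=j}^{t-1}\Big(\gamma^{-1}\|Z_{i+1}\|^2-C\sqrt{R_iD_i}\Big)\ge\sum_{i=j}^{t-1}\big(C^{-1}R_i-CD_i\big),
\]
where the last step uses the third relation in \eqref{fast} and Young's inequality. Since $z^{j-1}=z^j+\gamma s^j$ and $\sum_{i\ge j}D_i\le R_j$, there are constants $\epsilon,K>0$ such that
\begin{equation}\label{key}
 \|z^{j-1}-z^t\|^2-\|z^j-z^t\|^2\ge\epsilon\sum_{i=j}^{t-1}R_i-KR_j\qquad(3\le j\le t).
\end{equation}

\emph{Step 2: the rate.}
Sum \eqref{key} over $j=3,\dots,t$ and use \eqref{stab}:
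\[
 \epsilon\sum_{i=3}^{t-1}(i-2)R_i\le\|z^2-z^t\|^2+K\sum_{j\ge3}R_j\lesssim d_0^2.
\]
Thus $\sum_iiR_i\lesssim d_0^2$. By monotonicity, $N^2R_N\lesssim d_0^2$ and $N^2R_N\to0$, which proves both rate statements. Summation by parts also gives $\sum_ii^2D_i\lesssim d_0^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sumD}
 \sum_{i\ge3}\|\xi^{i+1}-\xi^i\|\lesssim\sum_{i\ge3}\sqrt{D_i}\le\Big(\sum_{i\ge3}i^{-2}\Big)^{1/2}\Big(\sum_{i\ge3}i^2D_i\Big)^{1/2}\lesssim d_0.
\end{equation}

\emph{Step 3: the length of $\{z^t\}$.}
Because of the term $-KR_j$, inequality \eqref{key} does not make $\{z^t\}$ self-contracted. We remove this term by skipping iterates and adding one coordinate. Fix the least integer $n$ with $\epsilon(n-1)\ge4K$. For $j\ge3$ and $t\ge j+n$, sum \eqref{key} over the indices $j+1,\dots,j+n$ to get
\begin{align*}
 \|z^j-z^t\|^2-\|z^{j+n}-z^t\|^2&\ge\epsilon\,\frac{n(n-1)}2R_{j+n}-KnR_j\\
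 &\ge Kn(2R_{j+n}-R_j)\ge-2Kn\big(\sqrt{R_j}-\sqrt{R_{j+n}}\big)^2.
\end{align*}
On the other hand, $R_j\ge R_{j+n}\ge R_t$ implies
\[
 \big(\sqrt{R_j}-\sqrt{R_t}\big)^2-\big(\sqrt{R_{j+n}}-\sqrt{R_t}\big)^2\ge\big(\sqrt{R_j}-\sqrt{R_{j+n}}\big)^2.
\]
Therefore the points $\pi^t=(z^t,\sqrt{2KnR_t})\in\Z\times\R$ satisfy
\[
 \|\pi^{j+n}-\pi^t\|\le\|\pi^j-\pi^t\|\qquad(j\ge3,\ t\ge j+n).
\]
Each of the $n$ sequences $\{\pi^{j+kn}\}_{k\ge0}$, $3\le j<3+n$, is thus self-contracted. Its diameter is at most $Cd_0$ by \eqref{stab}. Applying \eqref{dddl} to each of them gives $\sum_{j\ge3}\|z^{j+n}-z^j\|\lesssim d_0$. Finally, $Z_{i+1}-Z_i=-\gamma(s^{i+1}-s^i)$, so
\[
 \|Z_{j+1}\|\le\frac1n\|z^{j+n}-z^j\|+C\sum_{i=j+1}^{j+n-1}\|\xi^{i+1}-\xi^i\|.
\]
Summing over $j$ and using \eqref{sumD} completes the proof.
\end{proof}

\section{The proximal-proximal gradient algorithm}\label{sec:ppg}

As observed in \cite[Section~4]{Pong}, iteration \eqref{ppg}, with $x^{t+1}=\nabla h(z^t)$, is the proximal AMA for the data
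\[
 f=h^*,\quad g=P^*+\ip b\cdot,\quad\A=\I,\quad\B=\M^*,\quad c=0,\quad\T=\tau\I-\beta\M\M^*.
\]
Here {\bf A1} is the solvability of \eqref{kkt0}. We may take $\Sigma_f=L^{-1}\I$ and $\Sigma_g=0$, and then {\bf A2} becomes
\begin{equation}\label{range}
 0<\gamma<2,\qquad\kappa(\gamma)\beta L<2,\qquad\tau>\frac{2+\gamma}4\beta\|\M\|^2.
\end{equation}
This range contains \eqref{pongrange}. Since $F(z^t)$ may be infinite, we evaluate $P$ at
\begin{equation}\label{utilde}
 \tilde u^t:=\M(z^{t-1}-\beta x^t-\beta\M^*y^{t-1})-b-\tau(y^t-y^{t-1}).
\end{equation}
This point satisfies $y^t\in\partial P(\tilde u^t)$. It is the output of $\prox_{\tau P}$ when the $y$-update is computed by Moreau's identity. We measure the error by
\[
 {\rm err}_N:=\|w^N-w^{N-1}\|+\|\nabla h(z^N)+\M^*y^N\|+\|\M z^N-b-\tilde u^N\|+|h(z^N)+P(\tilde u^N)-v_{\rm opt}|.
\]

\begin{theorem}\label{thm:ppg}
Suppose that \eqref{range} holds, and let $\{(y^t,z^t)\}$ be generated by \eqref{ppg}.
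\begin{enumerate}[{\rm(i)}]
\item The sequence converges to a solution of \eqref{kkt0}, and ${\rm err}_N=o(1/\sqrt N)$. If $P$ is finite everywhere, then $F(z^N)-v_{\rm opt}=O({\rm err}_N)$.
\item Suppose that $\M$ is surjective, or $P$ has a Lipschitz gradient, or $P$ is polyhedral. Then
\[
 \sum_{t\ge2}\|w^t-w^{t-1}\|<\infty\qquad\text{and}\qquad{\rm err}_N=o(1/N).
\]
If $\M$ is surjective, the bounds of Theorem~\ref{thm:fast} hold with $C$ depending only on $\M,L,\beta,\gamma,\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:slow} gives convergence to a solution $(\bar y,\bar z)$ of \eqref{kkt0}. By \eqref{ppg} and \eqref{utilde},
\begin{align*}
 r_1&:=\nabla h(z^N)+\M^*y^N=\nabla h(z^N)-\nabla h(z^{N-1})-(\gamma\beta)^{-1}Z_N,\\
 r_2&:=\tilde u^N-\M z^N+b=(\gamma^{-1}-1)\M Z_N-\T Y_N.
\end{align*}
The subgradient inequalities at $(\bar z,\M\bar z-b)$ and at $(z^N,\tilde u^N)$ give
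\[
 \ip{\bar y}{r_2}\le h(z^N)+P(\tilde u^N)-v_{\rm opt}\le\ip{r_1}{z^N-\bar z}+\ip{y^N}{r_2}.
\]
Hence ${\rm err}_N=O(\|W_N\|)$. Since a finite convex function is Lipschitz on bounded sets, (i) follows from \eqref{slow}.

If $\M$ is surjective, then $\B^*\B=\M\M^*\succ0$. If $\nabla P$ is Lipschitz, then $P^*$ is strongly convex and we may take $\Sigma_g\succ0$. In both cases (ii) follows from Theorem~\ref{thm:fast}.

Now let $P$ be polyhedral. In the rest of this proof, constants may depend on the problem and on the run. Write $P$ as a maximum of finitely many affine functions plus the indicator of a polyhedron. The set $\partial P(u)$ is determined by the functions and constraints active at $u$. So there are only finitely many such sets, say $n$, and $\partial P(u)\subseteq\partial P(\bar u)$ for all $u$ near $\bar u:=\M\bar z-b$.

Let $\Pi_j$ be the orthogonal projection onto the subspace parallel to the affine hull of $\partial P(\tilde u^j)$. Since $\tilde u^j\to\bar u$, for large $j$ every $y\in\partial P(\tilde u^j)$ satisfies
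\[
 \ip y{\tilde u^j}-P(\tilde u^j)=P^*(y)=\ip y{\bar u}-P(\bar u).
\]
Thus $\Pi_j(\tilde u^j-\bar u)=0$, and \eqref{utilde} shows that $\Pi_jY_j\in{\rm Range}(\Pi_j\M)$. The adjoint $\M^*\Pi_j$ is injective on this range, and only finitely many projections occur. Hence, for all large $j$,
\begin{equation}\label{face}
 \|\Pi_jY_j\|\lesssim\|\M^*\Pi_jY_j\|.
\end{equation}

For large $t$, put
\[
 \delta_t=\|\M^*Y_t\|+\sum_{l=t-n+1}^t\|Y_l-Y_{l-1}\|.
\]
By \eqref{R2}, $\delta_t^2\lesssim R_{t-n}-R_t$. By the pigeonhole principle, there are $t-n\le i<j\le t$ with $\partial P(\tilde u^i)=\partial P(\tilde u^j)$. The vector $(y^j-y^i)/(j-i)$ is then fixed by $\Pi_j$. Being the average of $Y_{i+1},\dots,Y_j$, it is within $\delta_t$ of $Y_j$. Therefore $\|Y_j-\Pi_jY_j\|\le\delta_t$ and $\|Y_t-\Pi_jY_j\|\le2\delta_t$. With \eqref{face}, this gives $\|Y_t\|\lesssim\delta_t$, and so
\[
 \|Y_t\|^2\lesssim R_{t-n}-R_t.
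\]
Let $\tilde R_t=R_{t-n+1}+\dots+R_t$. This sequence is nonincreasing and summable. Its decrement $\tilde D_t=R_{t-n+1}-R_{t+1}$ satisfies $\tilde D_t\ge D_t$, $\|Y_{t+1}\|^2\lesssim\tilde D_t$ and $\tilde R_t\le n(R_t+\tilde D_t)$. By Lemma~\ref{lem:R}, all three relations in \eqref{fast} therefore hold for $\tilde R_t,\tilde D_t$ and large $t$. After discarding finitely many iterates, the proof of Theorem~\ref{thm:fast} applies with $\tilde R_t$ in place of $R_t$. This proves (ii).
\end{proof}

\begin{remark}
If $\M$ is surjective, the rate also holds for $F$ at feasible points when $P$ is not finite. Let $\hat z^N=z^N+\M^*(\M\M^*)^{-1}(\tilde u^N-\M z^N+b)$. Then $\M\hat z^N-b=\tilde u^N$ and $\|\hat z^N-z^N\|=O({\rm err}_N)$, so $F(\hat z^N)-v_{\rm opt}=o(1/N)$.
\end{remark}

\begin{remark}
For $\gamma\le5/3$ we have $\kappa(\gamma)=\gamma$, and Theorem~\ref{thm:ppg} covers every choice of $\beta,\tau$ for which \eqref{ppg} always converges. This is shown by the usual examples; compare \cite{HMY,LiYan}. If $\gamma\beta L\ge2$, take $P=0$ and $h=\frac L2\|\cdot\|^2$, so that $z^{t+1}=(1-\gamma\beta L)z^t$. If $s:=\beta\|\M\|^2/\tau\ge4/(2+\gamma)$, take $h=0$, $b=0$ and $P^*=0$. On a leading singular pair of $\M$, the iteration is linear with characteristic polynomial $\lambda^2-(2-s-\gamma s)\lambda+1-s$, which has a root in $(-\infty,-1]$.
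\end{remark}

We next show that, for general $P$, nothing weaker than surjectivity will do.

\begin{theorem}\label{thm:lower}
Suppose that $\M$ is not surjective and that \eqref{range} holds. Let $\{\varepsilon_N\}$ be any positive sequence tending to $0$. Then there is a Lipschitz continuous convex function $P:\Y\to\R$ with the following property. For $h=0$ and $b=0$, system \eqref{kkt0} is solvable, and the iterates \eqref{ppg} started at the origin satisfy
\[
 \sum_{t\ge1}\|z^t-z^{t-1}\|=\infty,\qquad
 \limsup_{N\to\infty}\frac{\sqrt N}{\varepsilon_N}\min\big\{\|z^N-z^{N-1}\|,\ F(z^N)-v_{\rm opt}\big\}=\infty.
\]
\end{theorem}

\begin{proof}
We use the coordinates of Section~\ref{sec:mot}. As $x^t=0$ for all $t$, we write $w^t=(y_1^t,y_2^t,z^t)$. Let $\Gamma$ be the set of continuous convex functions $\psi:[-1,1]^2\to[0,\infty)$ that vanish at some point with $y_1=0$. It is a complete metric space under the uniform distance.

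For $\psi\in\Gamma$, extended by $+\infty$ outside the square, the function $P=\psi^*$ is Lipschitz. If $\psi(0,\eta)=0$, then $(0,\eta,0)$ solves \eqref{kkt0}, and $v_{\rm opt}=0$. So Theorem~\ref{thm:slow} applies with $d_0\le1$, and with a constant $C_0\ge1$ that is the same for all $\psi\in\Gamma$.

Strong convexity of the proximal subproblem gives
\[
 \|\prox_{\tau^{-1}\psi}(a)-\prox_{\tau^{-1}\psi'}(a)\|^2\le\frac2\tau\|\psi-\psi'\|_\infty.
\]
Also $\|\psi^*-(\psi')^*\|_\infty\le\|\psi-\psi'\|_\infty$. Hence each $w^t$ and each $F(z^t)$ depends continuously on $\psi$. For $k\ge1$, let $O_k$ be the set of $\psi\in\Gamma$ such that $\sum_t|z^t-z^{t-1}|>k$ and
\[
 \min\{|z^N-z^{N-1}|,F(z^N)\}>k\varepsilon_N/\sqrt N\quad\text{for some }N\ge k.
\]
These sets are open. By Baire's theorem, it suffices to show that each of them is dense.

\emph{Step 1: a perturbation.}
Fix $\psi\in\Gamma$ and $\delta>0$. The function $(\psi-\delta)_+$ vanishes near $(0,\eta)$ for all $\eta$ in some nonempty open subinterval of $(-1,1)$. The iterates for $\psi_0:=(\psi-\delta)_++\delta|y_1|\in\Gamma$ converge to some $w^*$. Choose $\eta$ in that interval so that $o:=(0,\eta,0)\ne w^*$. For $0<\omega\le1$, put
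\[
 \psi_\omega=(\psi-\delta)_++\delta\,|y_1-\omega(y_2-\eta)|.
\]
Then $\psi_\omega\in\Gamma$, $\|\psi_\omega-\psi\|_\infty\le4\delta$, and $\psi_\omega\to\psi_0$ as $\omega\to0$. We show that $\psi_\omega\in O_k$ for small $\omega$.

The iterates for $\psi_\omega$ converge to $o$. Indeed, their limit $(y,z)$ satisfies $y_1=0$ and $(\sigma z,0)\in\partial\psi_\omega(y)$. So $y$ minimizes $\psi_\omega$ on the line $y_1=0$, which forces $y_2=\eta$. Then $\partial\psi_\omega(y)=[-\delta,\delta]\,(1,-\omega)$, which forces $z=0$.

There is also $r_0>0$, independent of $\omega$, with the following property: if $\|w^t-o\|\le r_0$, then the proximal step in \eqref{planar} is the projection onto the line $y_1=\omega(y_2-\eta)$, and $\psi_\omega(y^{t+1})=0$. To see this, note that the argument of the proximal mapping is within $Cr_0$ of $(0,\eta)$. For small $r_0$, its projection lies in the interior of the set where $(\psi-\delta)_+=0$. The displacement is normal to the line and has length at most $\delta/\tau$. Thus the projection satisfies the optimality condition of the proximal subproblem.

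\emph{Step 2: the iterates enter a slow rotation.}
Fix $r>0$ with $r<\|w^*-o\|$ and $C_0r\le r_0$. Choose $t_0$ so large that the $t_0$th iterate for $\psi_0$ is at distance more than $r$ from $o$, and that $\|w^{t+1}-w^t\|\le r/4$ for all $t\ge t_0$ and all members of $\Gamma$. The latter is possible by \eqref{slow}. Neither $r$ nor $t_0$ depends on $\omega$.

From now on, consider the iterates for $\psi_\omega$ with $\omega$ small. By continuity, $\|w^{t_0}-o\|>r$. Let $t_1-1$ be the first index after $t_0$ at which the distance to $o$ is at most $r$. The bound on the steps gives $\|w^{t_1}-o\|\ge r/2$. The stability bound of Theorem~\ref{thm:slow}, applied from iteration $t_1-1$, gives $\|w^t-o\|\le r_0$ for all $t\ge t_1-1$. Hence \eqref{linrec} and \eqref{rot} hold for all $t\ge t_1$, and $|\zeta_{t_1}|\ge r/C$.

\emph{Step 3: the estimates.}
By \eqref{rot}, $|\zeta_t|\ge r/C$ for $t_1\le t\le t_1+2\nu^{-2}$, and each step decreases the argument of $\zeta_t$ by an amount in $[\nu/2,2\nu]$. So for small $\nu$, at least $\nu^{-2}/C$ indices $N\in[t_1+\nu^{-2},t_1+2\nu^{-2}]$ have $\arg\zeta_N\in[\pi/6,\pi/3]$ modulo $2\pi$. For each of them, $a_N\ge r/C$ and $z^N\ge r/C$. Therefore
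\[
 |z^N-z^{N-1}|=\gamma\beta\mu a_N\ge\frac{r\nu}C,\qquad F(z^N)\ge\sigma z^Ny_1^N-\psi_\omega(y^N)=\mu a_Nz^N\ge\frac{r^2\nu}C.
\]
The length of $\{z^t\}$ is thus at least $r/(C\nu)$, and each of these indices satisfies $\nu\ge1/\sqrt N$. As $\omega\to0$, we have $\nu\to0$ and $\sup_{N\ge\nu^{-2}}\varepsilon_N\to0$, while $r$ and $C$ stay fixed. Hence $\psi_\omega\in O_k$ for small $\omega$. Since $\delta$ was arbitrary, $O_k$ is dense.
\end{proof}

The function $P$ in Theorem~\ref{thm:lower} is finite, so the example satisfies all assumptions of \cite{Pong}. Theorems~\ref{thm:ppg} and~\ref{thm:lower} together give the following characterization.

\begin{corollary}
Fix $\M\ne0$, $L>0$ and parameters satisfying \eqref{range}. The following are equivalent, where a run means the iteration \eqref{ppg} for some $h,P,b$ as in Section~1 and some starting point.
\begin{enumerate}[{\rm(i)}]
\item The map $\M$ is surjective.
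\item Every run has finite length.
\item Every run satisfies ${\rm err}_N=o(1/N)$.
\item There is a positive sequence $\varepsilon_N\to0$ such that every run satisfies ${\rm err}_N=O(\varepsilon_N/\sqrt N)$.
\end{enumerate}
\end{corollary}

The rate $o(1/N)$ cannot be improved for any $\M$, because gradient descent is a special case. We include an example for completeness.

\begin{example}
For $P=0$, iteration \eqref{ppg} is gradient descent with stepsize $\gamma\beta$, and it suffices to work in one variable. Given positive $\varepsilon_N\to0$, choose increasing integers $N_k\ge\max\{2,(\gamma\beta L)^{-1}\}$ with $\varepsilon_{N_k}\le8^{-k}$. Put $z^t=\sum_{k\ge1}2^{-k}(1-1/N_k)^t$. Let $h'$ interpolate the values $h'(z^t)=(z^t-z^{t+1})/(\gamma\beta)$ linearly, vanish on $(-\infty,0]$, and be constant on $[1,\infty)$. Its slopes lie in $[0,L]$, and $\{z^t\}$ is a run for $h$. For $1\le t\le2N_k+1$ we have $z^{t-1}-z^t\ge2^{-k}/(16N_k)$. Hence
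\[
 F(z^{N_k})-v_{\rm opt}\ge h'(z^{2N_k})(z^{N_k}-z^{2N_k})\ge\frac{4^{-k}}{256\gamma\beta N_k}.
\]
So neither the step nor the objective error is $O(\varepsilon_N/N)$.
\end{example}

\paragraph{Relationship with known last-iterate rates.}
The closest upper bounds that we know are due to Davis and Yin. They prove the rate $o(1/N)$ for the proximal gradient algorithm \cite{DY1}, and for the objective error of the alternating direction method of multipliers (ADMM) when one block is strongly convex and the penalty is small \cite{DY2}. These methods have no proximal term $\T$, which is what makes the PPG subproblem explicit for general $\M$. Their fixed-instance lower bounds for Douglas--Rachford splitting \cite{DY1} also use slow rotations, arranged in infinitely many orthogonal planes. The ADMM examples in \cite{CSYZZ} change with the number of iterations. Theorem~\ref{thm:lower} uses one problem, with a prescribed $\M$, whose iterates stay in a three-dimensional space.

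\paragraph{Relationship with earlier proof techniques.}
Deducing finite length from self-contractedness is the approach of \cite{DDDL} for the proximal point algorithm and of B\"ohm and Daniilidis \cite{BD} for the proximal gradient algorithm. There the iterates themselves are self-contracted. What we add is inequality \eqref{key} and the passage to the lifted subsequences. Surjectivity was used by Li and Pong \cite{LiPong} to control multiplier increments in nonconvex ADMM, where finite length comes from semialgebraicity. A monotone residual underlies the nonergodic analysis of ADMM by He and Yuan \cite{HeYuan}. The weighted inequalities between successive subgradients in Lemma~\ref{lem:R} are of Zames--Falb type; see \cite{LRP} for their use in optimization. The constant $\frac{2+\gamma}4$ in \eqref{range} was found by He, Ma and Yuan \cite{HMY} for the proximal augmented Lagrangian method, which corresponds to affine $h$.

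\section{Concluding remarks}\label{sec:end}

We have shown that the PPG algorithm has finite length and last-iterate rate $o(1/N)$ on all problems if and only if $\M$ is surjective. For every other $\M$, the exact rate is $o(1/\sqrt N)$, although polyhedral regularizers such as the fused lasso still have the faster rate. We have not optimized the constants. In the surjective case they involve the smallest eigenvalue of $\M\M^*$, and the length bound also involves the dimension through \eqref{dddl}. We do not claim that the bound on $\beta$ in \eqref{range} is sharp for $\gamma>5/3$.

\end{document}
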